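\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{question*}{Question}

\newcommand{\E}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ldim}{\mathsf{Ldim}}
\newcommand{\Disc}{\mathrm{Disc}}

\title{Subquadratic Adversarial Laws of Large Numbers\\ and\\ Optimal Online Discrepancy of Littlestone Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sampler watches a stream produced by an adaptive adversary and decides irrevocably which items to keep. Alon, Ben-Eliezer, Dagan, Moran, Naor and Yogev (2021) proved that $O(d/\eps^2)$ items suffice to estimate, within $\eps$, the frequency of every set in a family of Littlestone dimension $d$. They asked whether a matching lower bound holds for every family.

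We show that, as $\eps\to0$, it holds for no family, and we find the optimal exponent. If the dual Littlestone dimension is $r$, a deterministic sampler succeeds on every stream with $O(d\,\eps^{-2+2^{-r}})$ items, and with $O(\eps^{-2+2^{-r}})$ items once $\eps$ is small. The latter bound is tight up to a universal constant for every $r$. In terms of $d$ alone, the worst-case exponent is $2-2^{-2^{\Theta(d)}}$. We also determine the worst-case online discrepancy of such families against an adaptive adversary: after $n$ rounds it is $\Theta(n^{(2^r-1)/(2^{r+1}-1)})$. The main tool is an online regularity lemma for Littlestone classes.
\end{abstract}

\section{Introduction}

A random sample of $k$ items estimates frequencies with error about $1/\sqrt k$. When the whole population is available for inspection, a carefully chosen sample can do polynomially better. It is less clear that care helps when the population arrives one item at a time and reacts to the choices already made. A sampler that corrects its past errors becomes predictable, and an adversary can turn each correction into a new error elsewhere. This paper determines how much of the advantage survives.

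\subsection{The Adversarial Sampling Model}

We use the model of Ben-Eliezer and Yogev \cite{BY20}, as formulated in \cite{ABD21}. Both players know a family $\E$ of subsets of a domain $X$ and a horizon $n$. In round $t=1,\dots,n$:
\begin{itemize}
\item the adversary, who has seen all earlier decisions, presents an item $x_t\in X$;
\item the sampler sees $x_t$ and either keeps it ($\xi_t=1$) or discards it ($\xi_t=0$).
\end{itemize}
Decisions are final. The sample is an \emph{$\eps$-approximation} if it is nonempty and
\[
\left|\frac{|\{t:\xi_t=1,\ x_t\in E\}|}{|\{t:\xi_t=1\}|}-\frac{|\{t:x_t\in E\}|}{n}\right|\le\eps\qquad\text{for all }E\in\E .
\]
Let $k(\E,\eps,\delta)$ be the least $k$ such that, for every $n$, some sampler keeps at most $k$ items and produces an $\eps$-approximation with probability at least $1-\delta$ against every adversary.

\paragraph{What Is Known.}
The main theorem of \cite{ABD21} says that these quantities are finite exactly when the Littlestone dimension $d=\Ldim(\E)$ is finite, and that in this case
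\begin{equation}\label{eq:old}
k(\E,\eps,\delta)=O\left(\frac{d+\log(1/\delta)}{\eps^2}\right).
\end{equation}
This is optimal for samplers that do not look at the items. For general samplers, \cite[Theorem 13.2]{ABD21} gives a lower bound of $\Omega(d/\eps^2)$, using families that depend on $\eps$ and have $d=\Omega(\log(1/\eps))$. Whether \eqref{eq:old} is tight for every family was left open \cite[Section 2.1.1]{ABD21}. To our knowledge, \eqref{eq:old} has remained the best general upper bound.

\begin{question*}[Main Question]
For a fixed family of finite Littlestone dimension, how fast must the sample size grow as $\eps\to0$?
\end{question*}

\paragraph{The Offline Picture.}
If the stream is known in advance, a family of VC dimension $v\ge2$ has $\eps$-approximations of size $O_v(\eps^{-2+2/(v+1)})$ \cite{MWW93,Mat95}. We prove an adversarial counterpart. The saving in the exponent is much smaller, and it is governed by the \emph{dual} Littlestone dimension.

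\section{Main Results}

Throughout, $C$ and $c$ denote positive universal constants, whose values may change between occurrences.

\subsection{Adversarial Laws of Large Numbers}

The dual Littlestone dimension $\Ldim^*(\E)$ is defined by exchanging the roles of items and sets (Section~\ref{sec:prelim}). It is finite whenever $\Ldim(\E)$ is. A standard game argument (Lemma~\ref{lem:det}) shows that $k(\E,\eps,\delta)$ is the same for all $\delta\in[0,1)$ and is attained by deterministic samplers. We therefore write $k(\E,\eps)$.

\begin{theorem}[Subquadratic Sample Complexity]\label{thm:main}
Let $d,r\ge1$ be integers, and suppose that $\Ldim(\E)\le d$ and $\Ldim^*(\E)\le r$. For every $\eps\in(0,1/2)$,
\[
k(\E,\eps)\ \le\ C\,\eps^{-2+2^{-r}}\left(1+d\,\eps^{2^{-r-2}}\right)\ \le\ 2C\,\frac{d}{\eps^{2-2^{-r}}}.
\]
\end{theorem}

Up to the universal constant, this is never worse than \eqref{eq:old}. For every fixed family it is better by a power of $\eps$, so the open problem above has a negative answer for each family.

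\subsubsection{Lower Bounds}

\begin{theorem}[Tightness]\label{thm:lower}
There are universal constants $c,\eps_0>0$ for which the following hold.
\begin{enumerate}
\item For every $r\ge1$, some family with $\Ldim^*(\E)\le r$ has $k(\E,\eps)\ge c\,\eps^{-2+2^{-r}}$ for all $\eps\le\eps_0$.
\item For every $d\ge1$, some family with $\Ldim(\E)\le d$ has $k(\E,\eps)\ge c\,d\,\eps^{-2+2^{-2^{d-1}}}$ for all $\eps\le\eps_0$.
\end{enumerate}
\end{theorem}

Thus the worst-case rates for $r=1,2,3,\dots$ are $\eps^{-3/2},\eps^{-7/4},\eps^{-15/8},\dots$, with no logarithmic factors. Hatami and Lalov \cite{HL26} proved that $\Ldim(\E)\le d$ implies $\Ldim^*(\E)\le2^{Cd}$ for $d\ge1$. Substituting their bound gives a statement about $d$ alone.

\begin{corollary}\label{cor:primal}
For all $d\ge1$ and $\eps\le\eps_0$,
\[
c\,d\,\eps^{-2+2^{-2^{d-1}}}\ \le\ \sup_{\E:\ \Ldim(\E)\le d}k(\E,\eps)\ \le\ C\,d\,\eps^{-2+2^{-2^{Cd}}}.
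\]
\end{corollary}

In particular, the worst case is $\Theta(d/\eps^2)$ as soon as $d\ge1+\log_2\log_2\log_2(1/\eps)$, and it is $o(d/\eps^2)$ when $d\le c\log\log\log(1/\eps)$.

\subsection{Online Discrepancy}

In the online discrepancy game, a painter gives each arriving item a sign $\sigma_t\in\{\pm1\}$. Let $\Disc_n(\E)$ be the least value of $\max_{E\in\E}|\sum_{t\le n:\,x_t\in E}\sigma_t|$ that she can guarantee against an adaptive adversary. Random signs give $O(\sqrt{dn})$ \cite[Lemma 6.4]{ABD21}.

\begin{theorem}[Optimal Online Discrepancy]\label{thm:disc}
Let $r\ge1$ and $\theta_r=\frac{2^r-1}{2^{r+1}-1}$. Every family with $\Ldim^*(\E)\le r$ satisfies $\Disc_n(\E)\le Cn^{\theta_r}$ for all sufficiently large $n$. Some such family satisfies $\Disc_n(\E)\ge cn^{\theta_r}$ for all sufficiently large $n$.
\end{theorem}

\subsection{Applications and Scope}

\paragraph{Item Frequencies.}
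The singletons of an infinite domain have $d=r=1$, and they contain a copy of our hard family for $r=1$. Hence the sample size needed to estimate the frequency of every item is $\Theta(\eps^{-3/2})$.

\paragraph{Sparse Vectors.}
If each item lies in at most $r$ sets, then $\Ldim^*(\E)\le r$. So $n$ adaptively chosen $0/1$ vectors with at most $r$ ones each can be signed online with discrepancy $O_r(n^{\theta_r})$, in any dimension. For $r\ge2$ and unbounded dimension, the construction in Section~\ref{sec:lower} forces $\Omega(n^{\theta_{r-1}})$.

\paragraph{Scope.}
Our bounds concern the size of the sample. The samplers inspect the items and depend on $\E$. We make no claim about their running time or working memory.

\section{Technical Overview}

\subsection{Upper Bounds}

Fix a sampling rate $p=k/n$. We want $\sum_{t:x_t\in E}(\xi_t-p)$ to be $O(D)$ for every $E$, where $D=\sqrt{k/K}$ and $K$ is large. Independent coins correspond to constant $K$. For this informal account, give every item weight $p$, so that the stream has weight $k$.

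\paragraph{Step 1: Online Regularity.}
We sort the items, as they arrive, into buckets of levels $0,\dots,r$. Each bucket has a center, which predicts for every $E$ whether the items of the bucket lie in $E$. There are about $N_j=k/m_j$ buckets of level $j$. In each of them, the prediction for any given $E$ fails on weight $O(m_{j+1})$. The thresholds $m_j$ decrease doubly exponentially, and at level $r$ there are no failures.

\paragraph{Step 2: Counters.}
Within a bucket we sample by independent coins, but override a coin whenever the bucket's surplus $\sum(\xi_t-p)$ would leave an interval $[-R,R]$. Overrides are predictable, so we add $R$ to the weight of an overridden item. This at most doubles the expected total weight. A bucket of level $j$ now costs each set $R$ for its surplus and $O(m_{j+1}/R)$ for its overrides, which suggests $R=\sqrt{m_{j+1}}$. Setting the cost of every level equal to $D$ gives
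\[
N_{j+1}=KN_j^2,\qquad D=N_r=K^{2^r-1},\qquad k=K^{2^{r+1}-1},\qquad \eps=D/k=K^{-2^r}.
\]
Hence $k=\eps^{-2+2^{-r}}$.

\paragraph{Step 3: The Remaining Noise.}
What is left is the fluctuation of the coins on the items where the prediction fails. We bound it by chaining, which loses a factor $\sqrt{d\log K}$. To absorb this loss we open more level-one buckets than the calculation allows, and let most of them share one counter.

\subsection{Lower Bounds}

The adversary writes the current surplus with $r$ digits in a mixed radix, and presents an item that lies in one set for each digit. If all the digit sets are sampled at the correct rate, then the surplus has little correlation with its own increments. Its square must then grow as it would for a random walk. Optimizing the radices gives the same recursion as in Step 2.

\section{Related Work}

\subsection{Adversarial Sampling and Online Learning}

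The closest work is \cite{ABD21}. We use its theorem to shorten the stream, and Section~\ref{sec:chain} is a localized version of its chaining argument with fractional covers; see also \cite{BDR21}. Shao and Tao \cite{ST26} recently obtained integral covers of the same size, and they also derandomize by a game argument as in Lemma~\ref{lem:det}. Covering bounds control the error of independent coins, so they do not by themselves go below $1/\eps^2$. Our centers are the predictions of Littlestone's Standard Optimal Algorithm \cite{Lit88}, applied to the dual class.

\subsection{Stable Regularity}

Partitions into parts that no set splits substantially originate with Malliaris and Shelah \cite{MS14}. Versions in which the error is small compared with the number of parts appear in work of Terry and Wolf \cite{TW21}. Coregliano and Jeronimo \cite{CJ26} give efficient algorithms and essentially tight bounds on the number of parts. Malliaris and Moran \cite{MM21} relate majorities over such parts to online learning, and Lemma~\ref{lem:majority} is in that spirit. These partitions are built from the whole input. Lemma~\ref{lem:reg} must place each item on arrival, before its weight is known.

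\subsection{Online Discrepancy}

Adaptive balancing games go back to Spencer \cite{Spe77} and B\'ar\'any \cite{Bar79}. Our lower bound refines the classical strategy of presenting a vector nearly orthogonal to the current sum. Its case $r=1$ parallels the $\Omega(n^{1/3})$ bound of Ajtai et al.\ \cite{AAN98} for deterministic carpooling. Much smaller discrepancy is possible against oblivious \cite{ALS21} or smoothed \cite{HRS21} adversaries. Deterministic streaming constructions of $\eps$-approximations, such as \cite{BCEG07}, delete items from the sample, which our model forbids.

\section{Preliminaries}\label{sec:prelim}

\subsection{Littlestone Dimension and Its Dual}

Consider a complete binary tree whose internal nodes are labelled by inputs. A class of $\{0,1\}$-valued functions \emph{shatters} the tree if, for each leaf, some function in the class gives every label on the path to that leaf the value of the turn taken there. The Littlestone dimension of the class is the largest depth of a shattered tree, and is $-1$ for the empty class. It equals the optimal mistake bound in realizable online learning \cite{Lit88}.

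We identify an item $x$ with the function on $\E$ given by $x(E)=1$ if $x\in E$, and $x(E)=0$ otherwise. For $V\subseteq X$, let $\dim V$ be the Littlestone dimension of $V$ as a class of functions on $\E$. Then $\Ldim^*(\E)=\dim X$. For nonempty $V$ of finite dimension and any $E$, one of the two classes $\{x\in V:x(E)=b\}$, $b\in\{0,1\}$, has dimension less than $\dim V$. Otherwise their trees could be joined under a root labelled $E$.

\subsection{Results That We Use}

A \emph{predictor} is a deterministic rule that reads a sequence of items and outputs a bit after each one. It is \emph{wrong about $E$} at position $t$ if its bit differs from $x_t(E)$.

\begin{theorem}\label{thm:known}
Let $d\ge1$ and $\Ldim(\E)\le d$.
\begin{enumerate}
\item \textup{\cite[Theorem 6.5]{ABD21}} Let $n_0=\lceil Cd/\eps^2\rceil$ and $n\ge2n_0$. Against any adversary, keeping a uniformly random set of $n_0$ rounds gives an $\eps/2$-approximation with probability at least $1/2$.
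\item \textup{\cite{BPS09}, \cite[Lemma 9.3]{ABD21}} For each $n$ there are $\binom n{\le d}$ predictors such that, for every sequence of length $n$ and every $E\in\E$, one of them is never wrong about $E$.
\item \textup{\cite[Lemma 9.5]{ABD21}} For each $n$ and $\alpha\in(0,1)$ there is a distribution over predictors such that, for every sequence of length $n$ and every $E\in\E$, the predictors that are wrong about $E$ at most $\alpha n$ times have probability at least $(\alpha/C)^d$.
\end{enumerate}
\end{theorem}

\subsection{Removing Randomness}

\begin{lemma}\label{lem:det}
Fix $n$ and a set of winning outcomes in $X^n\times\{0,1\}^n$. If a randomized sampler wins with positive probability against every deterministic adversary, then some deterministic sampler wins on every stream.
\end{lemma}

\begin{proof}
The game has perfect information and finitely many rounds. By backward induction, one of the players has a deterministic strategy that wins against all play. By hypothesis, the adversary has none.
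\end{proof}

\section{Epsilon Approximations}\label{sec:approx}

Both upper bounds follow from a statement about sampling at a prescribed rate.

\begin{theorem}\label{thm:rate}
Let $d,r\ge1$, $\Ldim(\E)\le d$ and $\Ldim^*(\E)\le r$. Let $p\in(0,1)$, $k=pn$ and $K\ge3^9$, and assume that $k\ge(4K)^{2^{r+1}-1}$. Then some deterministic sampler guarantees, on every stream and for every $E\in\E\cup\{X\}$,
\[
\Big|\sum_{t:\,x_t\in E}(\xi_t-p)\Big|\ \le\ \Delta:=C\left(\sqrt{\frac kK}+\sqrt{\frac{dk}{K^{5/4}}}+d\log^2\Big(2+\frac nd\Big)\right).
\]
\end{theorem}

We first state the three lemmas behind this theorem, and then deduce Theorem~\ref{thm:main}.

\begin{definition}
A function $\pi\colon\E\to\{0,1\}$ is a \emph{majority point} if some finitely supported distribution $\nu$ on $X$ satisfies $\Pr_{x\sim\nu}[x(E)\ne\pi(E)]\le1/4$ for all $E\in\E$.
\end{definition}

An \emph{online partition} places each round $t$ in a bucket as soon as $x_t$ is seen. The round then receives a weight $w_t$, which may depend on the placement. Each bucket has a \emph{level} and a \emph{center} $\E\to\{0,1\}$, both fixed when the bucket is opened. We write $\pi_t$ for the center of the bucket of round $t$, and say that round $t$ \emph{errs on $E$} if $x_t(E)\ne\pi_t(E)$.

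\begin{lemma}[Online Regularity]\label{lem:reg}
Let $\Ldim^*(\E)\le r$, and let $\Lambda\ge m_1\ge\dots\ge m_r>m_{r+1}=0$ satisfy $12\Lambda m_{j+1}\le m_j^2$ for $1\le j\le r$. There is a deterministic online partition, with levels $0,\dots,r$, for which the following hold as long as all weights lie in $[0,m_r]$ and their sum is at most $\Lambda$.
\begin{enumerate}
\item There is one bucket of level $0$, and its center $\pi_X$ depends only on $\E$. There are at most $2\Lambda/m_j$ buckets of level $j\ge1$.
\item For every $E\in\E$, the rounds that err on $E$ have weight at most $3m_{j+1}$ in each bucket of level $j$, and weight at most $4m_1$ altogether.
\item For every $E\in\E$, at most one bucket of level $1$ has a center that differs from $\pi_X$ at $E$.
\item The center of every bucket of level $j\ge1$ is a majority point.
\end{enumerate}
\end{lemma}

Let $\widehat X$ consist of $\pi_X$ and all majority points. It contains $X$. We extend each $E\in\E$ to $\{y\in\widehat X:y(E)=1\}$.

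\begin{lemma}\label{lem:majority}
If $d\ge1$ and $\Ldim(\E)\le d$, then the extended family on $\widehat X$ has Littlestone dimension at most $Cd$.
\end{lemma}

\begin{lemma}[Localized Chaining]\label{lem:chain}
Let $d\ge1$, $\Ldim(\E)\le d$ and $\gamma\in(0,1/2]$. Let $\beta_1,\dots,\beta_n$ be independent Bernoulli variables of mean $p$, and let $y_t,y'_t$ be items determined by $\beta_1,\dots,\beta_{t-1}$. Suppose that for every outcome and every $E\in\E$, at most $\gamma n$ rounds have $y_t(E)\ne y_t'(E)$. Then
\[
\Ex\max_{E\in\E}\Big|\sum_t(\beta_t-p)\big(y_t(E)-y'_t(E)\big)\Big|\le C\sqrt{d\gamma pn\log(1/\gamma)}+Cd\log^2(2+n/d).
\]
\end{lemma}

Lemma~\ref{lem:reg} is proved in Section~\ref{sec:reg}, Lemmas~\ref{lem:majority} and~\ref{lem:chain} in Section~\ref{sec:chain}, and Theorem~\ref{thm:rate} in Section~\ref{sec:counters}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use two stages. If $n\ge2n_0$, Theorem~\ref{thm:known}(1) and Lemma~\ref{lem:det} give a deterministic sampler that always selects an $\eps/2$-approximation of exactly $n_0$ items. If $n<2n_0$, the first stage selects everything. Each selected item is passed at once to the second stage, which makes the final decision. Errors of the two stages add, so it suffices to find an $\eps/2$-approximation of a stream of known length $n\le2n_0$.

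Let $\eta=2^{-r}$, let $A$ be a large universal constant, and set
\[
K=\eps^{-\eta}/4,\qquad k=A\big(\eps^{-2+\eta}+d\,\eps^{-2+5\eta/4}\big).
\]
If $n\le k$, keep everything. This covers the case $K<3^9$, because then $\eps^\eta\ge c$ and so $k\ge2n_0$ for large $A$.

Otherwise apply Theorem~\ref{thm:rate} with $p=k/n$. Its hypothesis holds because $(4K)^{2^{r+1}-1}=\eps^{-2+\eta}\le k$. We have
\[
kK\ge\frac{A}{4\eps^2},\qquad \frac{kK^{5/4}}d\ge\frac A{6\eps^2},\qquad \frac kd\ge A\eps^{-11/8},\qquad \log\Big(2+\frac nd\Big)\le C\log\frac1\eps .
\]
Hence $\Delta\le\eps k/8$ for large $A$. The sample size $k'$ satisfies $|k'-k|\le\Delta$, so $k/2\le k'\le2k$. If $E$ contains $n_E$ items of the stream and $k_E$ items of the sample, then
\[
\left|\frac{k_E}{k'}-\frac{n_E}n\right|\le\frac{|k_E-pn_E|+|k-k'|\,n_E/n}{k'}\le\frac{2\Delta}{k'}\le\frac\eps2.\qedhere
\]
\end{proof}

\section{Online Regularity}\label{sec:reg}

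\subsection{Cells and Centers}

For nonempty $V\subseteq X$, let $\pi_V(E)$ be the bit $b$ that maximizes $\dim\{x\in V:x(E)=b\}$, with ties broken in favor of $0$. We call $\pi_V$ the center of $V$, and put
\[
V^E=\{x\in V:x(E)\ne\pi_V(E)\}.
\]
Then $\dim V^E<\dim V$. Also, if all items of $V$ take the same value at $E$, then $\pi_V$ takes that value.

The only \emph{cell of level $0$} is $X$. The \emph{cells of level $j+1$} are the nonempty sets $V^E$, where $V$ is a cell of level $j$ and $E\in\E$. A set that occurs at several levels counts as a different cell at each. Cells of level $j$ have dimension at most $r-j$, so there are none of level $r+1$.

The next claim says that two cells of the same level are either disjoint or equal, up to a few cells of the next level.

\begin{claim}\label{clm:cells}
Let $V$ and $W$ be cells of level $j$.
\begin{enumerate}
\item[(a)] If $\pi_V\ne\pi_W$, then $V\cap W$ is covered by at most two cells of level $j+1$.
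\item[(b)] If $\pi_V=\pi_W$, then $V\setminus W$ is covered by at most $j$ cells of level $j+1$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) If the centers differ at $E$, then $V\cap W\subseteq V^E\cup W^E$.

(b) By construction, $W=\{x\in X:x(E_i)=b_i\text{ for }1\le i\le j\}$ for some sets $E_i$ and bits $b_i$. Therefore $\pi_V(E_i)=\pi_W(E_i)=b_i$. An item of $V\setminus W$ violates one of these $j$ conditions, and so lies in some $V^{E_i}$.
\end{proof}

\subsection{The Partition}

The buckets correspond to \emph{open} cells, and inherit their levels and centers. For any cell $V$ of level $j\ge1$, open or not, let
\[
I(V)=\{t:\ x_t\in V\text{ and round $t$ was placed at a level below }j\}.
\]
The \emph{load} of $V$ is the total weight of $I(V)$. Initially only $X$ is open. Round $t$ proceeds as follows, with ties broken by a fixed rule.
\begin{enumerate}
\item Place the round in an open cell that contains $x_t$ and has the largest possible level.
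\item Receive the weight $w_t$.
\item While some cell of some level $j\ge1$ has load at least $m_j$, and no open cell of level $j$ has the same center, open one such cell.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:reg}}

The assumptions give, by induction on $j$, that $m_j\le12^{1-j}\Lambda$ and
\begin{equation}\label{eq:decay}
m_{j+1}\le12^{-j}m_j .
\end{equation}
Fix a round, and assume inductively that step 3 terminated in all earlier rounds.

\paragraph{Loads.}
We show by downward induction on $j$ that every cell $V$ of level $j\ge1$ has load at most $3m_j$. This is vacuous for $j=r+1$. Suppose that the load of $V$ first reached $m_j$ in round $\tau$. It was then at most $m_j+m_r\le2m_j$. If $\tau$ is the current round we are done. Otherwise, at the end of round $\tau$ some open cell $W$ of level $j$ had $\pi_W=\pi_V$. Later items of $W$ are placed at level $j$ or above, so every later $t\in I(V)$ has $x_t\in V\setminus W$. By Claim~\ref{clm:cells}(b), these rounds are covered by the sets $I(U)$ of at most $j$ cells $U$ of level $j+1$. By \eqref{eq:decay}, the load of $V$ is at most $2m_j+3jm_{j+1}\le3m_j$.

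\paragraph{Item 1.}
We use a standard second-moment count. Let $V_1,\dots,V_N$ be cells of level $j\ge1$ with distinct centers and loads at least $m_j$. By Claim~\ref{clm:cells}(a), the set $I(V_i)\cap I(V_{i'})$ has weight at most $6m_{j+1}$ for $i\ne i'$. Let $n_t$ be the number of indices $i$ with $t\in I(V_i)$, and let $\Sigma=\sum_tw_tn_t\ge Nm_j$. By Cauchy--Schwarz,
\[
\Sigma^2\le\Lambda\sum_tw_tn_t^2\le\Lambda\Sigma+6\Lambda N^2m_{j+1}\le\Lambda\Sigma+\frac{N^2m_j^2}2\le\Lambda\Sigma+\frac{\Sigma^2}2 .
\]
So $\Sigma\le2\Lambda$ and $N\le2\Lambda/m_j$. This proves item 1. It also shows that step 3 terminates in the current round.

\paragraph{Item 2.}
A round that is placed in a cell $V$ of level $j$ and errs on $E$ belongs to $I(V^E)$. Such rounds therefore have weight at most $3m_{j+1}$. Summing over the buckets gives at most
\[
3m_1+\sum_{j=1}^r\frac{2\Lambda}{m_j}\cdot3m_{j+1}\le3m_1+\frac12\sum_{j=1}^rm_j\le4m_1 .
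\]

\paragraph{Item 3.}
Let $W$ be an open cell of level $1$ with $\pi_W(E)\ne\pi_X(E)$. Then $W=W^E\cup(W\cap X^E)$. If $X^E$ were empty, or had a center other than $\pi_W$, then by Claim~\ref{clm:cells}(a) at most three cells of level $2$ would cover $W$. The load of $W$ would be at most $9m_2<m_1$, which is impossible for an open cell. Hence $\pi_W=\pi_{X^E}$. At most one open cell of level $1$ has this center.

\paragraph{Item 4.}
Let $W$ be an open cell of level $j\ge1$. Draw $t\in I(W)$ with probability proportional to $w_t$. If $x_t(E)\ne\pi_W(E)$ then $t\in I(W^E)$. This has probability at most $3m_{j+1}/m_j\le1/4$. \qed

\section{Localized Chaining}\label{sec:chain}

\subsection{Proof of Lemma~\ref{lem:majority}}

Adding one point to the domain increases the mistake bound by at most one, so we may ignore $\pi_X$. Take a shattered tree of depth $L\ge d$ labelled by majority points, and fix a witnessing set for each leaf. Replace each label by a random item drawn from its distribution $\nu$. Call a leaf \emph{good} if its set disagrees with the turns of its path on at most $L/3$ of the new labels. The expected number of disagreements is at most $L/4$, so by Markov's inequality each leaf is good with probability at least $1/4$. Fix a replacement with at least $2^L/4$ good leaves.

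Now take the predictors of Theorem~\ref{thm:known}(2). A path can be reconstructed, from the root down, from a predictor and the set of depths at which the turn differs from that predictor's output. For a good leaf, some predictor makes this set have size at most $L/3$. Hence
\[
2^L/4\le\binom L{\le d}\binom L{\le L/3}\le(eL/d)^d\,2^{0.92L},
\]
which implies $L\le Cd$. \qed

\subsection{Proof of Lemma~\ref{lem:chain}}

Write $k=pn$ and $f^E_t=y_t(E)-y'_t(E)$. For a sequence $g$, let $Y(g)=\sum_t(\beta_t-p)g_t$. Call $g$ \emph{predictable} if each $g_t$ is a function of $\beta_1,\dots,\beta_{t-1}$. Let $\alpha_i=2^{-i}\gamma$, and let $\ell\ge0$ be minimal with $\alpha_\ell n\le d$.

For $i\ge1$, run the random predictor of Theorem~\ref{thm:known}(3), with length $2n$ and parameter $\alpha_i/2$, on $y_1,y_1',\dots,y_n,y_n'$. Subtracting its two outputs in each round gives a distribution $\mu_i$ over predictable sequences with entries in $\{-1,0,1\}$. Let $\mu_0$ be concentrated on the zero sequence. For every outcome of the coins, every $E$ and every $i\ge0$, the set
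\[
A_i=\{g:\ g_t\ne f^E_t\text{ in at most $\alpha_in$ rounds}\}
\]
has $\mu_i(A_i)\ge(\alpha_i/C)^d$. Let $\overline Y_i$ be the average of $Y(g)$ under $\mu_i$ conditioned on $A_i$. Then $\overline Y_0=0$ and $|Y(f^E)-\overline Y_\ell|\le2d$, so
\begin{equation}\label{eq:chain}
|Y(f^E)|\le2d+\sum_{i=1}^\ell|\overline Y_i-\overline Y_{i-1}| .
\end{equation}

Fix $1\le i\le\ell$. For predictable $g,g'$, let $h=h(g,g')$ be obtained from $g'-g$ by keeping its first $\lfloor3\alpha_in\rfloor$ nonzero entries and setting the others to zero. Then $h$ is predictable and $|h_t|\le2$. For $0<\lambda\le1/2$, the inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives
\[
\Ex\big[e^{\pm\lambda h_t(\beta_t-p)}\mid\beta_1,\dots,\beta_{t-1}\big]\le e^{\lambda^2ph_t^2}.
\]
Thus the exponential of the partial sums of $\pm\lambda h_t(\beta_t-p)-\lambda^2ph_t^2$ is a supermartingale. Since $\sum_th_t^2\le12\alpha_in$ always, the variable
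\[
\Psi=\iint e^{\lambda|Y(h(g,g'))|}\,d\mu_{i-1}(g)\,d\mu_i(g')
\]
satisfies $\Ex\Psi\le2e^{12\lambda^2\alpha_ik}$.

On $A_{i-1}\times A_i$ the truncation has no effect, because $\alpha_{i-1}+\alpha_i=3\alpha_i$. By Jensen's inequality,
\[
e^{\lambda|\overline Y_i-\overline Y_{i-1}|}\le\frac{\Psi}{\mu_{i-1}(A_{i-1})\,\mu_i(A_i)}\le(C/\alpha_i)^{2d}\,\Psi .
\]
The right side does not depend on $E$. Put $L_i=\log2+2d\log(C/\alpha_i)$ and $\lambda=\min\{1/2,\sqrt{L_i/(\alpha_ik)}\}$. Taking logarithms and then expectations,
\[
\Ex\max_E|\overline Y_i-\overline Y_{i-1}|\le\frac{L_i}\lambda+12\lambda\alpha_ik\le C\big(\sqrt{L_i\alpha_ik}+L_i\big).
\]
Since $L_i\le Cd(i+\log(1/\gamma))$, the square roots sum to at most $C\sqrt{d\gamma k\log(1/\gamma)}$. For $1\le i\le\ell$ we have $\alpha_i>d/(2n)$, so both $\ell$ and $L_i/d$ are at most $C\log(2+n/d)$. Substituting into \eqref{eq:chain} completes the proof. \qed

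\section{Sampling with Counters}\label{sec:counters}

We now prove Theorem~\ref{thm:rate}. By Lemma~\ref{lem:det}, it suffices to give a randomized sampler that succeeds with positive probability against each deterministic adversary. Fix such an adversary.

\subsection{Parameters}

Let $D=\sqrt{k/K}$ and $a_j=4^{-j}(4K)^{2^j-1}$. Thus $a_0=1$, $a_1=K$ and $a_{j+1}=4^jKa_j^2$. For $0\le j\le r$ define the radii
\[
R_j=\sqrt{k/a_{j+1}}=2^{-j}D/a_j .
\]
Since $k\ge a_{r+1}$, we have $D=R_0\ge\dots\ge R_r\ge1$. We use Lemma~\ref{lem:reg} with
\[
\Lambda=9k,\qquad m_1=kK^{-4/3},\qquad m_j=k/a_j\quad(2\le j\le r).
\]
The condition $12\Lambda m_{j+1}\le m_j^2$ is trivial for $j=r$. For $j=1<r$ it reads $27\le K^{1/3}$, and for $2\le j<r$ it reads $108\le4^jK$. Both hold. We also have
\begin{equation}\label{eq:params}
m_{j+1}\le R_j^2\quad(0\le j\le r),\qquad 2D\le m_r\le k .
\end{equation}
For the lower bound on $m_r$: if $r\ge2$ then $m_r=2^rKDR_r$, and if $r=1$ then $m_1=D^2K^{-1/3}$ and $D=2KR_1\ge2K$.

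\subsection{The Sampler}

Let $\beta_1,\dots,\beta_n$ be independent Bernoulli coins of mean $p$. A \emph{counter of radius $R\ge1$} holds a value $Z$, initially $0$. It handles a round $t$ as follows.
\begin{itemize}
\item If $|Z+\beta_t-p|\le R$, it sets $\xi_t=\beta_t$ and $w_t=p$.
\item Otherwise it \emph{overrides} the coin, setting $\xi_t=1-\beta_t$ and $w_t=p+R$.
\item In both cases it adds $\xi_t-p$ to $Z$.
\end{itemize}
The sampler places each round by the partition of Lemma~\ref{lem:reg}, and passes it to a counter determined by the bucket.
\begin{itemize}
\item The bucket of level $0$ uses a \emph{shared} counter of radius $D$.
\item A bucket $W$ of level $1$ starts by using the same shared counter. Let $U_W$ be the sum of $\xi_t-p$ over the rounds of $W$ that this counter handles. Once $|U_W|\ge D$, the bucket \emph{leaves}, and from then on uses a new private counter of radius $R_1$.
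\item A bucket of level $j\ge2$ uses a private counter of radius $R_j$.
\end{itemize}
The sampler halts and fails if, after some round, the total weight exceeds $8k$. By \eqref{eq:params}, every weight is at most $1+D\le m_r$ and the total never exceeds $\Lambda$. So Lemma~\ref{lem:reg} applies throughout. The item, bucket and counter of round $t$ are all determined by $\beta_1,\dots,\beta_{t-1}$.

\begin{claim}\label{clm:counter}
A counter of radius $R$ always satisfies $|Z|\le R$. Moreover, $\Ex\sum_t(w_t-p)\le k$, where the sum is over the rounds that are played.
\end{claim}

\begin{proof}
Suppose that $|Z|\le R$, and let $Z'=Z+\beta_t-p$. If $Z'>R$ then $\beta_t=1$, and if $Z'<-R$ then $\beta_t=0$. So an override replaces $Z'$ by a number of absolute value $|Z'|-1\in[0,R]$. This lowers the square by $2|Z'|-1\ge R$.

Conditioned on the past, $(Z')^2$ has expectation at most $Z^2+p$. Let $\Phi$ be the sum of the squares of all counters. It follows that $\Phi+\sum_t(w_t-p)$ grows by at most $p$ per round in expectation. Since $\Phi\ge0$, the claim follows.
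\end{proof}

\begin{claim}\label{clm:leave}
The number $G$ of buckets that leave satisfies $\Ex G\le6K$.
\end{claim}

\begin{proof}
Let $Y_i$ be the sum of $\beta_t-p$ over those rounds of the $i$-th opened level-one bucket that use the shared counter. These sets of rounds are disjoint, and their indicators are predictable. By orthogonality of martingale increments, $\Ex\sum_iY_i^2\le k$. By Claim~\ref{clm:counter}, the shared counter makes at most $k/D$ overrides in expectation. A bucket that leaves has either $|Y_i|\ge D/2$ or at least $D/2$ of these overrides. Hence $\Ex G\le4k/D^2+2k/D^2=6K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

For $E\in\E$, write $\sum_t(\xi_t-p)x_t(E)=T_1(E)+T_2(E)+T_3(E)$, where
\begin{align*}
T_1(E)&=\sum_t(\xi_t-p)\,\pi_t(E),\\
T_2(E)&=\sum_t(\xi_t-\beta_t)\big(x_t(E)-\pi_t(E)\big),\\
T_3(E)&=\sum_t(\beta_t-p)\big(x_t(E)-\pi_t(E)\big).
\end{align*}

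\paragraph{The Noise.}
Every weight is at least $p$. By Lemma~\ref{lem:reg}(2), at most $4m_1/p=\gamma n$ rounds err on any given $E$, where $\gamma=4K^{-4/3}$. By Lemma~\ref{lem:reg}(4), all centers lie in $\widehat X$. Apply Lemma~\ref{lem:chain} to the extended family of Lemma~\ref{lem:majority}, with $y_t=x_t$ and $y'_t=\pi_t$, and with $y_t=y_t'=\pi_X$ after a halt. Since $\gamma\log(1/\gamma)\le CK^{-5/4}$,
\[
\Ex\max_E|T_3(E)|\le\Gamma:=C\sqrt{dk/K^{5/4}}+Cd\log^2(2+n/d).
\]

\paragraph{A Good Event.}
The expected total weight is at most $2k$ by Claim~\ref{clm:counter}. By three applications of Markov's inequality, with probability at least $1/4$ the sampler does not fail, $G\le24K$, and $\max_E|T_3(E)|\le4\Gamma$. Assume this event. By Lemma~\ref{lem:reg}(1), the radii of the private counters sum to at most
\begin{equation}\label{eq:radii}
24KR_1+\sum_{j=2}^r18a_jR_j\le12D+9D=21D .
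\end{equation}
The sum of all counters is $\sum_t(\xi_t-p)$, which is therefore at most $22D$ in absolute value. This handles the set $X$.

\paragraph{The Centers.}
The rounds of a private counter all have the same center, so they contribute at most its radius to $|T_1(E)|$. If $Z$ is the final value of the shared counter, its rounds contribute
\[
\pi_X(E)\,Z+\sum_{W\text{ of level }1}\big(\pi_W(E)-\pi_X(E)\big)U_W .
\]
By Lemma~\ref{lem:reg}(3), at most one term of the sum is nonzero, and $|U_W|\le D+1\le2D$. With \eqref{eq:radii} this gives $|T_1(E)|\le24D$.

\paragraph{The Overrides.}
The quantity $|T_2(E)|$ is at most the number of overridden rounds that err on $E$. By Lemma~\ref{lem:reg}(2) and \eqref{eq:params}, a private counter of level $j$ has at most $3m_{j+1}/R_j\le3R_j$ such rounds. The shared counter has at most $4m_1/D\le4D$. So $|T_2(E)|\le67D$.

Altogether, the error is at most $91D+4\Gamma$ for every $E\in\E\cup\{X\}$. \qed

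\section{Online Discrepancy}

\begin{proof}[Proof of Theorem~\ref{thm:disc}, upper bound]
Since $\Ldim^*(\E)$ is finite, so is $\Ldim(\E)$. For large $n$, apply Theorem~\ref{thm:rate} with $p=1/2$, $k=n/2$ and $K=\frac14k^{1/(2^{r+1}-1)}$, and set $\sigma_t=2\xi_t-1$. The discrepancy is at most $2\Delta$. The first term in $\Delta$ is $\sqrt{k/K}=2k^{\theta_r}$. Since $K\to\infty$, the other two terms are $o(n^{\theta_r})$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Let $M,r\ge1$, and write $q=2^r$. The domain consists of all pairs $(b,S)$, where $b\in[M]$ is a \emph{block} and $S\subseteq\{1,2,\dots\}$ is a set of at most $r$ \emph{symbols}. The family $\E_{M,r}$ consists of the sets
\[
E_a=\{(b,S):a\in S\}\quad(a\ge1),\qquad F_J=\{(b,S):b\in J\}\quad(\emptyset\ne J\subseteq\{2,\dots,M\}).
\]
We call $(1,\{1\})$ the \emph{marker} and $(1,\{2\})$ the \emph{filler}. Items that use neither symbol $1$ nor symbol $2$ are \emph{probes}.

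\begin{theorem}\label{thm:blocks}
For all $M,r\ge1$ and $\eps\le\eps_0$, we have $k(\E_{M,r},\eps)\ge cM\eps^{-2+1/q}$.
\end{theorem}

The proof uses an economical way of writing numbers with $r$ digits, and an adversary built on it.

\begin{lemma}\label{lem:digits}
Let $\eta\in(0,1]$. There is a finite set of symbols with values $g(a)\ge0$ such that $\sum_ag(a)\le4\eta^{-1/(q-1)}$, and every $u\in[0,1]$ is within $\eta$ of $\sum_{a\in S}g(a)$ for some set $S$ of at most $r$ symbols.
\end{lemma}

Given a rate $p$, write $\zeta_t=\xi_t-p$ and $Z(A)=\sum_{t\in A}\zeta_t$. Let $P_J$ be the set of rounds whose item is a probe with block in $J$. Let $Q_a$ be the set of rounds whose item is a probe that uses the symbol $a$.

\begin{lemma}\label{lem:probe}
Let $p\in(0,1)$, $D>0$ and $H=\max\{1,2D/M\}$. For any number of rounds, the adversary has a strategy, using only probes and the filler, with the following property. If at the end $|Z(P_J)|\le D$ for all $J\subseteq[M]$ and $|Z(Q_a)|\le D$ for all $a$, then
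\[
\sum_t\zeta_t^2-\frac1{16}\sum_t|\zeta_t|\le CDH^{q/(q-1)} .
\]
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:digits}]
Let $B=\eta^{-1/(q-1)}$ and $h_j=2^{-j}B^{1-2^j}$, so that $h_0=1$ and $h_r\le\eta$. For each $j\in[r]$ and each integer $1\le i\le h_{j-1}/h_j$, create a symbol of value $ih_j$. The values sum to at most
\[
\sum_{j=1}^rh_{j-1}^2/h_j=\sum_{j=1}^r2^{2-j}B\le4B.
\]
Given $u$, subtract from it, for $j=1,\dots,r$ in turn, the largest multiple of $h_j$ that leaves a nonnegative remainder. Step $j$ uses at most one symbol and leaves a remainder below $h_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Use Lemma~\ref{lem:digits} with $\eta=1/(64H)$, numbering its symbols from $3$ on. Put $B=(64H)^{1/(q-1)}$, and let $Z_b$ denote the current value of $Z(P_{\{b\}})$. In round $t$ the adversary looks for a block $b$ with $|Z_b|\le H$. If there is none, it presents the filler. Otherwise it sets $z_t=Z_b$ and presents $(b,S_t)$, where $S_t$ encodes $(z_t+H)/(2H)$. Thus
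\begin{equation}\label{eq:code}
z_t=-H+2H\sum_{a\in S_t}g(a)+e_t,\qquad|e_t|\le1/32 .
\end{equation}

Assume that the stated bounds hold at the end. Grouping the blocks by the sign of $Z_b$ gives $\sum_b|Z_b|\le2D$. If the filler had ever been presented, all $|Z_b|$ would exceed $H$ from then on, and this sum would exceed $MH\ge2D$. So every item is a probe. Moreover, $|Z_b|\le H+1\le2H$ at all times. Expanding the squares round by round,
\[
\sum_t\zeta_t^2+2\sum_tz_t\zeta_t=\sum_bZ_b^2\le4DH .
\]
By \eqref{eq:code},
\[
\Big|\sum_tz_t\zeta_t\Big|\le H|Z(P_{[M]})|+2H\sum_ag(a)|Z(Q_a)|+\frac1{32}\sum_t|\zeta_t|\le DH+8BDH+\frac1{32}\sum_t|\zeta_t| .
\]
The quantity in the lemma is therefore at most $22BDH$, and $B\le64H^{1/(q-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Assume $\eps\le1/4$. Let $n=16k$, and suppose that a deterministic sampler always produces an $\eps$-approximation of at most $k$ items. The sampler need not announce a rate, so the adversary first makes it commit to one.

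The adversary presents the marker for $n/2$ rounds. Let $s$ be the number of markers kept, and let $k'$ be the final sample size. No further markers will be presented, so the set $E_1$ forces
\begin{equation}\label{eq:commit}
|s-k'/2|\le\eps k',\qquad\text{and hence}\qquad 0<k'/4\le s\le3k'/4 .
\end{equation}
In the remaining $n/2$ rounds the adversary follows Lemma~\ref{lem:probe}, with $p=2s/n\le1/8$ and $D=16\eps s$.

For a set $A$ of rounds, let $e(A)=\frac1{k'}\sum_{t\in A}\xi_t-|A|/n$. This function is additive, and $e([n])=0$. We have $|e(A)|\le\eps$ when $A$ is the set of marker rounds, the set of filler rounds, some $Q_a$, or some $P_J$ with $1\notin J$. If $1\in J$, the complement of $P_J$ is a disjoint union of three such sets, so $|e(P_J)|\le3\eps$. Each set $A$ of the form $P_J$ or $Q_a$ has $|A|\le n/2$, so by \eqref{eq:commit},
\[
|Z(A)|=\big|k'e(A)+(k'-2s)|A|/n\big|\le4\eps k'\le D .
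\]
The conclusion of Lemma~\ref{lem:probe} therefore holds for the second half of the stream.

In that half the sampler keeps $k'-s\ge k'/4$ items. Hence
\[
\sum_t\zeta_t^2\ge\frac{k'}4(1-p)^2\ge\frac{3k'}{16},\qquad\sum_t|\zeta_t|\le(k'-s)+\frac{pn}2=k' .
\]
It follows that $k'/8\le CDH^{q/(q-1)}$. Since $D\le16\eps k'$, we get $H\ge c\,\eps^{-1+1/q}$. As $q\ge2$, this exceeds $1$ for all $\eps$ below a universal constant. Then $H=2D/M\le32\eps k/M$, and so $k\ge cM\eps^{-2+1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For item 1, take $\E_{1,r}$. In a shattered dual tree, the sets along the all-ones path are distinct and have a common item. Every item lies in at most $r$ sets, so $\Ldim^*(\E_{1,r})\le r$.

For item 2, take $M=d$ and $r=2^{d-1}$. Every item lies in at most $r+2^{d-1}-1<2^d$ sets. The root of a shattered tree of depth $L$ lies in at least $2^{L-1}$ sets, so $L\le d$.

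In both cases, Theorem~\ref{thm:blocks} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}, lower bound]
Add the whole domain $X$ to $\E_{1,r}$. This does not change the dual dimension, because $X$ cannot label a node of a shattered dual tree. Suppose that a painter guarantees discrepancy at most $D$, where $D\ge1$. Play the strategy of Lemma~\ref{lem:probe} with $M=1$, $p=1/2$ and $\zeta_t=\sigma_t/2$. The sets $E_a$ give $|Z(Q_a)|\le D/2$, and the sets $X$ and $E_2$ together give $|Z(P_{\{1\}})|\le D$. Therefore
\[
\frac n4-\frac n{32}\le CD\,(2D)^{q/(q-1)},
\]
which gives $D\ge c\,n^{(q-1)/(2q-1)}=c\,n^{\theta_r}$.
\end{proof}

\end{document}
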